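# THE TYPICAL GAIN OF MAX-POOLED DENSE CONNECTIONS IN WIDE AND IN SINGLE-LINK CONVOLUTIONAL ARITHMETIC CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dense gain of a convolutional arithmetic circuit (ConvAC) is the factor by which a standard circuit must be widened to reproduce a densely connected one. Earlier work bounds this gain for product-pooled connections and leaves max pooling open. We show that max pooling can give nearly the largest gain that any architecture could have, without any tuning of the weights. Consider $N$ patches, a fixed number $M\ge2$ of one-hot features, and unshared Gaussian weights. We treat two families: circuits of any growth rate with widths between $N^{24}$ and $M^{N/2}$ and at least norm-preserving variance, and circuits with a fixed first-layer width and a single max-pooled connection into the output. In both, with probability tending to one, the grid tensor has matricization rank within a polynomial factor of the maximum **for all $2^N$ partitions simultaneously**. An exact standard realization therefore needs width $M^{N/2}/\mathrm{poly}(N)$ under every arrangement of the patches, while width $M^{N/2}$ suffices for every tensor. The second family includes circuits of width one. For that family we also show that high probability cannot be improved to probability one.

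## 1 INTRODUCTION

Architectures such as DenseNet (Huang et al., 2016) let a layer read the features of several earlier layers. Anonymous (n.d.) asked what this adds to expressive power, and studied the question for the ConvACs of Cohen et al. (2016). A connection between different blocks has to be pooled, and that paper proposes product, average and max pooling. It defines the dense gain for randomly drawn weights, states bounds independent of the number of patches for product pooling, and defers max pooling to future work.

Other forms of connectivity have been analyzed through matricization ranks. Cohen & Shashua (2016b) showed that the pooling geometry gives high rank to some partitions and low rank to others, and Levine et al. (2017) related these ranks to minimum cuts. Cohen et al. (2017) obtained an almost quadratic gap from one connection between two dilated networks. Sharir & Shashua (2017) obtained exponential gaps from overlapping filters, reaching full rank when a filter covers more than a quarter of the image. In these models the tensor is polynomial in the weights, so one good example settles almost all weights. Max pooling breaks this principle. Cohen & Shashua (2016a) proved that rectifier networks have low rank on a set of weights of positive measure, and used simulations to study how often the rank is high.

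Here we determine, up to polynomial factors, all matricization ranks of two families of max-pooled dense ConvACs with one-hot features and unshared Gaussian weights. The first consists of sufficiently wide circuits of any growth rate, under a lower bound on the variance. The second has a single connection into the output and a fixed first-layer width. In particular, $O(N)$ random parameters and one maximum of two numbers produce nearly full rank on every partition. The results concern exact realization and are asymptotic in $N$. We do not use the gain theorems of Anonymous (n.d.).

The proofs compare the outcomes of a maximum at two nearby weight settings. Their difference is a sparse tensor whose nonzero entries are spread over many rows and columns. Becchetti et al. (2026) also couple nearby Gaussian weights, to show that a new neuron raises the rank of a feature matrix by one. We need exponential rank from a single channel. Our narrow case is related to random knapsacks (Chvátal, 1980) and to decision diagrams for threshold functions (Hosaka et al., 1997), where the lower bounds count distinct subproblems and do not give rank. It also adapts a counting argument of Odlyzko (1988), the two-copy argument of Diaconis & Freedman (1984), and the Fourier approach to random subset sums used by Borgs et al. (2001).

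Section 2 fixes notation, Sections 3 and 4 describe standard and dense circuits, and Section 5 states the bounds. The proofs are in the appendices.

## 2 PRELIMINARIES

Throughout, $M\ge2$ is fixed, $L\ge3$, and
$$N=2^L,\qquad n=N/2,\qquad K=M^{n}.$$
We view a tensor $\mathcal A\in(\mathbb R^M)^{\otimes N}$ as a function of $z=(x,y)\in[M]^n\times[M]^n$. The symbol $\circ$ denotes the entrywise product, and $\|\cdot\|$ the Euclidean norm.

For $S\subseteq[N]$, the matricization $[\mathcal A]_S$ has rows indexed by the coordinates in $S$ and columns indexed by the others. Its rank, written $\operatorname{rank}_S\mathcal A$, is at most $M^{\min(|S|,N-|S|)}$. We call $\mathcal A$ **$C$-full** if
$$\operatorname{rank}_S\mathcal A\ \ge\ N^{-C}M^{\min(|S|,N-|S|)}\qquad\text{for every }S\subseteq[N].\tag{1}$$
It suffices to check (1) for *balanced* sets, those with $|S|=n$. Indeed, if $S\subseteq S'$, then $[\mathcal A]_{S'}$ is a stack of $M^{|S'|-|S|}$ submatrices of $[\mathcal A]_S$. This handles $|S|<n$, and transposition handles $|S|>n$.

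## 3 CONVOLUTIONAL ARITHMETIC CIRCUITS AND GRID TENSORS

We evaluate circuits on $M$ template patches and assume that the $d$-th template has feature vector $\mathbf e_d\in\mathbb R^M$. Linearly independent features can be put in this form by choosing templates and changing basis. Our weight distributions refer to that basis.

Place the patches at the leaves of a complete binary tree, and write $v',v''$ for the children of a node $v$. The hidden widths are $r_0,\dots,r_{L-1}$, and we set $r_{-1}=M$ and $r_L=1$. On input $z$, leaf $i$ holds $\delta^i=\mathbf e_{z_i}$. A node $v$ of height $l$ computes
$$\delta^v=c^{v'}\circ c^{v''}\ \ (\text{if }l\ge1),\qquad c^v=W^vu^v\in\mathbb R^{r_l}.\tag{2}$$
In a *standard* ConvAC, $u^v=\delta^v$. The *grid tensor* is $\mathcal A(z)=c^{\rm root}(z)$. Reproducing a score function requires reproducing its grid tensor, so lower bounds for the latter apply to the former.

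For a standard ConvAC, the root equation gives
$$\operatorname{rank}_{[n]}\mathcal A\le r_{L-1}.\tag{3}$$
Conversely, width $K$ in every layer realizes any tensor $\mathcal A$. To see this, let $\delta^v$ list the indicators of all words below $v$, up to height $L-1$. In the last hidden layer, let channel $p\in[M]^n$ compute $\mathbf 1[x=p]$ on the left and $\mathcal A(p,y)$ on the right.

## 4 DENSELY CONNECTED CIRCUITS

We use the inter-block connections of Anonymous (n.d., Section 4.2 and Appendix B.2). Let $P_q^v$ be the channelwise product, average or maximum of $\delta^w$ over the $2^q$ descendants $w$ at distance $q$ from $v$. Thus $P_0^v=\delta^v$. A circuit of *growth rate* $k$ is given by (2) with
$$u^v=\big(P_0^v,P_1^v,\dots,P^v_{\min(k,l)}\big).$$

### 4.1 Product and Average Pooling

Let $\tilde r_l=\sum_{q=0}^{\min(k,l+1)}r_{l-q}$, the length of $u^v$ at height $l+1$. For comparison with max pooling, we record the virtual widening observed by Anonymous (n.d.) and its analogue for averages.

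**Proposition 1** *With product or average pooling, the grid tensor of a circuit of growth rate $k$ is realized by a standard ConvAC of widths at most $2\tilde r_l$.*

**Proof** Given in Appendix B.1.

### 4.2 Max Pooling

Besides max-pooled circuits of growth rate $k\ge1$, we consider the **single-link circuit**. It is standard except at the root, where $u^{\rm root}=(\delta^{\rm root},P_1^{\rm root})$ with max pooling.

Let $a_\alpha(x)$ and $b_\alpha(y)$, for $\alpha\in[r_{L-2}]$, be the channels of $\delta$ at the left and right children of the root. In both architectures the output reads $\max(a_\alpha,b_\alpha)$. Define the *comparison tensor*
$$\Pi_\alpha(x,y)=\mathbf 1[a_\alpha(x)>b_\alpha(y)].$$

**Proposition 2** *In either max-pooled architecture, if the weights have a joint density, then almost surely $\operatorname{rank}_S\mathcal A\ge\operatorname{rank}_S\Pi_\alpha$ for all $S$ and $\alpha$.*

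**Proof** Given in Appendix B.2.

## 5 IMPLICATIONS FOR THE DENSE GAIN

By *Gaussian weights* we mean that all entries of all $W^v$ are independent, with law $\mathcal N(0,\sigma_l^2)$ at height $l$, where $\sigma_l>0$.

**Definition 1** *The gain $G$ of a circuit with given weights is the minimum of $\max_{0\le l<L}r_l'/r_l$ over standard ConvACs of widths $r'_l$ that have the same grid tensor.*

On the grid, and up to rounding of widths, the weak and strong dense gains of Anonymous (n.d.) are the essential supremum and infimum of $G$. We determine its typical size, starting with circuits that are densely connected in every layer.

**Theorem 5.1** *Fix $M\ge2$ and let $N$ be sufficiently large. Consider a max-pooled circuit of any growth rate $k\ge1$, with one-hot features and Gaussian weights, such that*
$$N^{24}\le r_l\le M^{N/2},\qquad \sigma_l^4r_l\ge1\qquad(0\le l<L).$$
*Its grid tensor is $12$-full with probability at least $1-e^{-N}$.*

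**Proof** Given in Appendix B.3.

The variance condition includes standard Gaussian weights. Equality in it is the scaling under which a standard layer maps two unit vectors to a vector of expected squared norm one. With a single connection, neither large widths nor a variance condition is needed.

**Theorem 5.2** *For each $M\ge2$ there is $C=C(M)$ with the following property. Fix $r_0\ge1$. The grid tensor of a single-link circuit with one-hot features and Gaussian weights is $C$-full with probability tending to one as $N\to\infty$, uniformly over the other widths and the variances.*

**Proof** Given in Appendix B.4.

When all widths equal one, the circuit without its link computes a rank-one tensor. One additional weight therefore typically raises every matricization rank from one to within a polynomial factor of its maximum.

**Corollary 1** *Assume the hypotheses of either theorem, and let $C$ be its exponent. For large $N$, the following hold together with the probability stated there.*

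1. *If $r_0\ge\dots\ge r_{L-1}$, then*
$$\frac{M^{N/2}}{N^C\,r_{L-1}}\ \le\ G\ \le\ \frac{M^{N/2}}{r_{L-1}}.$$
2. *However the patches are assigned to its leaves, a standard ConvAC realizing $\mathcal A$ needs width at least $M^{N/2}/N^C$. A product- or average-pooled dense circuit of any growth rate needs width at least $M^{N/2}/N^{C+1}$.*
3. *Every hierarchical Tucker decomposition of $\mathcal A$, over any binary tree, has a rank of at least $M^{N/3}/N^C$.*

**Proof** Item 1 follows from (1), (3) and the sufficiency of width $K$. For item 2, apply (3) to the patches assigned to the left half, and use Proposition 1 with $\tilde r_{L-1}\le M+L\max_{l\ge0} r_l$ for the competing circuit. For item 3, every binary tree has a node with between $N/3$ and $2N/3$ leaves below it, and the rank at that node bounds the corresponding matricization rank. ∎

Since (1) holds for all partitions at once, the competing geometry may be chosen after the weights are revealed. The next theorem shows that the strong dense gain does not detect this behavior.

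**Theorem 5.3** *Every single-link circuit with one-hot features has a nonempty open set of weights on which $G\le2$.*

**Proof** Given in Appendix B.5.

At constant width, the single-link circuit thus has strong gain at most $2$ and typical gain $M^{N/2}/N^{O(1)}$. In particular, the weak-gain bound $M/(\lambda r)$, which Anonymous (n.d.) states for product pooling and widths $r_l=\lambda^lr$, has no subexponential analogue for max pooling.

We have not optimized the polynomial factors, and our $C(M)$ is large. The theorems do not cover narrow circuits with max-pooled connections in every layer, shared weights, or approximation to a fixed accuracy.

## REFERENCES

Anonymous. A tensor analysis on dense connectivity via convolutional arithmetic circuits. Manuscript under double-blind review, n.d.

Luca Becchetti, Matteo Russo, and Ruben Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

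Christian Borgs, Jennifer Chayes, and Boris Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19:247–288, 2001.

Vašek Chvátal. Hard knapsack problems. *Operations Research*, 28:1402–1411, 1980.

Nadav Cohen and Amnon Shashua. Convolutional rectifier networks as generalized tensor decompositions. In *ICML*, 2016a.

Nadav Cohen and Amnon Shashua. Inductive bias of deep convolutional networks through pooling geometry. arXiv:1605.06743, 2016b.

Nadav Cohen, Or Sharir, and Amnon Shashua. On the expressive power of deep learning: A tensor analysis. In *COLT*, 2016.

Nadav Cohen, Ronen Tamari, and Amnon Shashua. Boosting dilated convolutional networks with mixed tensor decompositions. arXiv:1703.06846, 2017.

Persi Diaconis and David Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12:793–815, 1984.

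Paul Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51:898–902, 1945.

Kazuhisa Hosaka, Yasuhiko Takenaga, Takayuki Kaneda, and Shuzo Yajima. Size of ordered binary decision diagrams representing threshold functions. *Theoretical Computer Science*, 180:47–60, 1997.

Gao Huang, Zhuang Liu, Kilian Q. Weinberger, and Laurens van der Maaten. Densely connected convolutional networks. arXiv:1608.06993, 2016.

Yoav Levine, David Yakira, Nadav Cohen, and Amnon Shashua. Deep learning and quantum entanglement: Fundamental connections with implications to network design. arXiv:1704.01552, 2017.

Andrew Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 47:124–133, 1988.

Or Sharir and Amnon Shashua. On the expressive power of overlapping architectures of deep learning. arXiv:1703.02065, 2017.

## A PRELIMINARY LEMMAS

These lemmas are used only for Theorem 5.2.

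**Lemma 1** *Let $\lambda_1,\dots,\lambda_s$ be nonzero reals, and let $d_1,\dots,d_s$ be independent and uniform in $[M]$. Then $\sum_j\lambda_j\mathbf 1[d_j=1]$ takes any given value with probability at most $\sqrt{M/s}$.*

**Proof** Condition on the set $\{j:d_j\le2\}$, whose size $U$ is binomial with parameters $s$ and $2/M$. By Erdős (1945), at most $\binom U{\lfloor U/2\rfloor}\le2^U/\sqrt{U+1}$ subsets of $U$ nonzero reals have a given sum. Now use Jensen's inequality and $\mathbb E(U+1)^{-1}\le M/(2(s+1))$. ∎

A *half-cube* is a subset of $[M]^N$ obtained by fixing $n$ coordinates. Half-cubes are exactly the rows and columns of balanced matricizations.

**Lemma 2** *Let $\xi_i(d)$, for $i\in[N]$ and $d\in[M]$, be independent with densities bounded by $\beta$. Fix $D:[M]^N\to\mathbb R$ and an interval $I$ of length at most $1/(\beta K)$. Put $s_0=2^{22}M^9$. For $n\ge n_0(M)$, with probability at least $1-2^{-n}$, every half-cube contains at most $n^{s_0}$ points of*
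$$\mathcal T=\Big\{z:D(z)+\sum_i\xi_i(z_i)\in I\Big\}.$$

**Proof** Fix a half-cube and condition on the variables at its fixed positions. Identify it with $[M]^n$, and let $\chi(y)\in\{0,1\}^{Mn}$ be the one-hot encoding of $y$. Call a tuple $(y^1,\dots,y^s)$ *independent* if its encodings are linearly independent. For such a tuple,
$$\Pr(y^1,\dots,y^s\in\mathcal T)\le(\beta|I|)^s\le K^{-s}.\tag{4}$$
Indeed, choose a nonzero $s\times s$ minor of the encodings and condition on the remaining variables. The minor is an integer, so the event confines the $s$ free variables to a set of volume at most $|I|^s$.

By (4), the probability that $\mathcal T$ contains $n/2$ independent points of the half-cube is at most $1/(n/2)!$.

Call an independent tuple *rich* if $\chi(y)=\sum_j\lambda_j\chi(y^j)$ for some $y\in[M]^n$, with every $\lambda_j\ne0$. Let $s_0\le s\le n/2$. We bound the probability that a uniformly random $s$-tuple is rich.

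An independent tuple remains independent on some set $J$ of $s$ positions. There are at most $2^nM^s$ choices of $J$ and $y|_J$. Fix them and reveal the tuple on $J$. If these restrictions are independent, they determine at most one vector $\lambda$. At each position $i\notin J$, richness requires
$$\sum_j\lambda_j\mathbf 1[y_i^j=1]\in\{0,1\}.$$
These events are independent. By Lemma 1, the fraction of rich tuples is therefore at most
$$2^nM^s\big(2\sqrt{M/s}\big)^{n-s}\le(2M)^n(4M/s_0)^{n/4}=(16M)^{-n}.$$
By (4), this also bounds the probability that $\mathcal T$ contains a rich $s$-tuple from the half-cube.

There are at most $(4M)^n$ half-cubes. The total probability of all these events is at most
$$(4M)^n\big(1/(n/2)!+n(16M)^{-n}\big)\le2^{-n}.$$
Suppose none occurs. In any half-cube, choose a maximal independent subset of $\mathcal T$. It has fewer than $n/2$ elements, and every point of $\mathcal T$ in that half-cube is a combination of fewer than $s_0$ of them. An $s$-dimensional subspace projects injectively onto some $s$ coordinates, so it contains at most $2^s$ zero-one vectors. Hence the number of points is at most $\sum_{s<s_0}\binom{n/2}s2^s\le n^{s_0}$. ∎

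Call a law $\mu$ on $\mathbb R$ *admissible* if it has mean zero, finite variance, and a continuously differentiable density $p$ with $p'$ integrable. Then $p$ is bounded, and translation by $t$ changes $\mu$ by at most $|t|\|p'\|_1$ in total variation. The characteristic function $\psi$ of $\mu$ is square integrable, satisfies $\sup_{|t|\ge1}|\psi(t)|<1$, and obeys $|\psi(t)|^2\le1-ct^2$ on $[-1,1]$ for some $c>0$.

For the rest of this appendix, put $\eta=n^6/K$.

**Lemma 3** *Fix an admissible $\mu$ and constants $T,R>0$. Let $Y\subseteq[M]^n$ have size at least $K/4$, and let $B_0:Y\to[-T\sqrt n,T\sqrt n]$. Put $B(y)=B_0(y)+\sum_i\xi_i(y_i)$, with independent $\xi_i(d)\sim\mu$. With probability $1-o(1)$, uniformly in $Y$ and $B_0$, the set*
$$H=\{u\in[-R\sqrt n,R\sqrt n]:|B(y)-u|\ge\eta\text{ for all }y\in Y\}$$
*has Lebesgue measure at most $n^{-3}$.*

**Proof** The function
$$f(u)=\frac1{K\eta}\sum_{y\in Y}\Big(1-\frac{|u-B(y)|}\eta\Big)_+$$
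vanishes on $H$. Its Fourier transform is $m(t)\kappa(\eta t)$, where
$$m(t)=\frac1K\sum_{y\in Y}e^{itB(y)},\qquad\kappa(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2.$$
Here $0\le\kappa\le1$ and $\int\kappa=2\pi$. Writing $\operatorname{dist}$ for Hamming distance, we have
$$\mathbb E|m(t)|^2\le\frac1{K^2}\sum_{y,\bar y\in[M]^n}|\psi(t)|^{2\operatorname{dist}(y,\bar y)}=\Big(\frac1M+\Big(1-\frac1M\Big)|\psi(t)|^2\Big)^n.\tag{5}$$
Split $f=f_{\rm lo}+f_{\rm hi}$ according to the frequencies $|t|\le1$ and $|t|>1$.

*High frequencies.* For $|t|>1$, the mean value theorem bounds (5) by $K^{-1}+n\theta^{n-1}|\psi(t)|^2$, with a constant $\theta<1$. Plancherel's identity gives
$$\mathbb E\|f_{\rm hi}\|_2^2\le(K\eta)^{-1}+O(n\theta^n)\le2n^{-6}.\tag{6}$$

*Low frequencies.* Put $Z=M^{-1}\sum_{i,d}\xi_i(d)$ and $\omega^2=(1-1/M)\operatorname{Var}\mu$. Let $\varphi$ be the $\mathcal N(0,\omega^2)$ density, and let $m_0$ be the Fourier transform of
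$$f_0(w)=\frac1K\sum_{y\in Y}\varphi\Big(w-\frac{B_0(y)+Z}{\sqrt n}\Big).$$
Fix $\tau\in\mathbb R$ and set
$$U(y)=\exp\Big(\frac{i\tau}{\sqrt n}\Big(\sum_j\xi_j(y_j)-Z\Big)\Big)-e^{-\omega^2\tau^2/2}.$$
The variable $\sum_j\xi_j(y_j)-Z$ is a sum of $n$ independent centered terms of variance $\omega^2$, with a common law that does not depend on $y$. The central limit theorem gives $\mathbb EU(y)=o(1)$. Hence, uniformly in $y$ and $\bar y$,
$$\mathbb E\,U(y)\overline{U(\bar y)}=|\psi(\tau/\sqrt n)|^{2\operatorname{dist}(y,\bar y)}-e^{-\omega^2\tau^2}+o(1).$$
This is bounded. It tends to zero for pairs at distance $(1-1/M+o(1))n$, which make up a $1-o(1)$ fraction of all pairs. Therefore
$$\mathbb E|m(\tau/\sqrt n)-m_0(\tau)|^2\le K^{-2}\sum_{y,\bar y\in[M]^n}\big|\mathbb E\,U(y)\overline{U(\bar y)}\big|=o(1).$$
For $|\tau|\le\sqrt n$, (5) also gives $\mathbb E|m(\tau/\sqrt n)|\le e^{-c'\tau^2}$ with $c'>0$. Fourier inversion and dominated convergence now yield
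$$\mathbb E\sup_w\big|\sqrt n\,f_{\rm lo}(\sqrt n\,w)-f_0(w)\big|=o(1).$$

For $|w|\le R$ we have $f_0(w)\ge\frac14\varphi(R+T+|Z|/\sqrt n)$, and $Z/\sqrt n$ has bounded second moment. So with probability $1-o(1)$ we have $f_{\rm lo}\ge1/n$ throughout $[-R\sqrt n,R\sqrt n]$. In that case $|f_{\rm hi}|\ge1/n$ on $H$, and $|H|\le n^2\|f_{\rm hi}\|_2^2$. Markov's inequality and (6) finish the proof. ∎

**Lemma 4** *Fix an admissible $\mu$ and $T>0$. Let $a_0,b_0:[M]^n\to\mathbb R\setminus\{0\}$ each take values in $[e^{-T\sqrt n},e^{T\sqrt n}]$ on at least $K/4$ points. With independent $\xi_i(d)\sim\mu$, put*
$$a(x)=a_0(x)e^{\sum_{i\le n}\xi_i(x_i)},\qquad b(y)=b_0(y)e^{\sum_{i\le n}\xi_{n+i}(y_i)}.$$
*Then $\mathbf 1[a(x)>b(y)]$ is $(2s_0+16)$-full with probability $1-o(1)$, uniformly in $a_0$ and $b_0$.*

**Proof** Let $X$ and $Y$ be the two sets of points in the hypothesis. Put $A=\log|a|$ and $B=\log|b|$, and let $\beta$ bound the density of $\mu$. We first establish two events of probability $1-o(1)$.

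Call $x\in X$ *covered* if each of the intervals
$$\big(A(x)+2j\eta,\ A(x)+2(j+1)\eta\big),\qquad0\le j<4n,$$
contains $B(y)$ for some $y\in Y$. If $x$ is not covered, one of the midpoints lies outside $[-R\sqrt n,R\sqrt n]$ or in the set $H$ of Lemma 3. For $R>T+1$, the first alternative has probability $O((R-T-1)^{-2})$ by Chebyshev's inequality. The second has probability at most $o(1)+4n\beta n^{-3}$, because $A(x)$ is independent of $H$ and has density at most $\beta$. As $R$ is arbitrary, $x$ is covered with probability $1-o(1)$, uniformly in $x$. Markov's inequality gives the first event:

**(i)** At least $K/8$ points are covered.

Cover $[-8n\eta,0]$ by $O(n^7)$ intervals of length $1/(\beta K)$. Apply Lemma 2 to each, using $-\xi_i$ for $i>n$. This gives the second event:

**(ii)** Every half-cube contains at most $\Delta=n^{s_0+8}$ points with $A(x)-B(y)\in[-8n\eta,0]$.

Fix $\xi$ satisfying (i) and (ii). For $\zeta\in\{0,\dots,4\}^n$, add $2\eta\zeta_i$ to $\xi_i(1)$ for each $i\le n$, and let $\Pi^\zeta$ be the resulting comparison tensor. This adds $2\eta\zeta(x)$ to $A(x)$, where
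$$\zeta(x)=\sum_i\zeta_i\mathbf 1[x_i=1]\in\{0,\dots,4n\}.$$

Suppose $\zeta$ and $\bar\zeta$ differ in at least $256M$ positions. By Lemma 1, $\zeta(x)=\bar\zeta(x)$ for at most $K/16$ points $x$. For every other covered $x$, some $b(y)$ lies strictly between the two perturbed values of $a(x)$. Thus $\Pi^\zeta-\Pi^{\bar\zeta}$ has at least $K/16$ nonzero entries. Its support lies in the set described in (ii), so each balanced matricization has at most $\Delta$ nonzero entries per row and column.

A matrix of rank $\varrho$ with this property has at most $\varrho\Delta^2$ nonzero entries, since every nonzero row is nonzero in one of $\varrho$ spanning columns. Consequently
$$\operatorname{rank}_S\Pi^\zeta+\operatorname{rank}_S\Pi^{\bar\zeta}\ge\frac K{16\Delta^2}\qquad\text{for every balanced }S.$$
For a given $S$, the vectors $\zeta$ with $\operatorname{rank}_S\Pi^\zeta<K/(32\Delta^2)$ therefore lie within Hamming distance $256M$ of one another. There are at most $(5n)^{256M}$ of them. The fraction of $\zeta$ for which this happens for some balanced $S$ is at most
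$$4^n(5n)^{256M}/5^n=o(1).$$

Since $32\Delta^2\le N^{2s_0+16}$, the conclusion holds for $\Pi^\zeta$ with probability $1-o(1)$ when $\zeta$ is uniform and independent of $\xi$. The perturbation changes the law of $\xi$ by at most $8n\eta\|p'\|_1=o(1)$ in total variation, so the conclusion also holds without it. ∎

## B DEFERRED PROOFS

### B.1 Proof of Proposition 1

With product pooling, $P_q^v=P_{q-1}^{v'}\circ P_{q-1}^{v''}$ for $q\ge1$. Each coordinate of $u^v$ is then a linear function of $u^{v'}$ times a linear function of $u^{v''}$, and one standard channel computes it.

With average pooling, $P_q^v=\frac12(P_{q-1}^{v'}\circ\mathbf 1+\mathbf 1\circ P_{q-1}^{v''})$. Carry the two summands in separate channels. Use one more channel for the constant $1$, which at a leaf is the sum of the features. This takes $2\tilde r_l-r_l+1\le2\tilde r_l$ channels. ∎

### B.2 Proof of Proposition 2

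A *selection table* $\tau$ specifies one argument of each maximum in the circuit for each input $z$. Replacing the maxima by the specified arguments gives a tensor $\mathcal A_\tau(W)$ that is polynomial in the weights $W$. There are finitely many tables, partitions and minors, and a nonzero polynomial vanishes only on a null set. Hence almost every $W$ satisfies
$$\operatorname{rank}_S\mathcal A_\tau(W)\ge\operatorname{rank}_S\mathcal A_\tau(W^*)\qquad\text{for all }\tau,\ S,\ W^*.$$

Fix such a $W$, and let $\tau$ record its true maximizers, with ties broken to the right. Then $\mathcal A=\mathcal A_\tau(W)$. Choose $W^*$ so that all skip weights below the root vanish, $a_\alpha\equiv1$ and $b_\alpha\equiv0$. Let its output read only channel $\alpha$ of $P_1^{\rm root}$, with weight one. The table is unchanged, so $\mathcal A_\tau(W^*)$ is exactly the comparison tensor $\Pi_\alpha$ of the original weights. ∎

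### B.3 Proof of Theorem 5.1

For a fixed input, the vectors
$$g^v=\frac{c^v}{\sigma_l\|u^v\|}\tag{7}$$
are almost surely well defined and are independent standard Gaussian vectors. This follows by revealing the weights from the leaves upward. For an internal node of height $l$,
$$\delta^v=s_v\,g^{v'}\circ g^{v''},\qquad s_v=\sigma_{l-1}^2\|u^{v'}\|\,\|u^{v''}\|.$$
Steps 1 and 2 concern $u^v$ at heights at most $L-2$, and hence only weights at heights at most $L-3$.

**Step 1: norms.** Put $\varepsilon=N^{-2}$. Let $Y_1,\dots,Y_m$, with $m\le N$, be independent, each a product of two independent standard Gaussians. For constants $t_j>0$ let $Z=(\max_jt_jY_j)^2$. We claim that the average of $r\ge N^{24}$ independent copies of $Z$ is within a factor $e^{\pm\varepsilon}$ of $\mathbb EZ$, except with probability $e^{-N^2}$.

Normalize $\max_jt_j=1$. Then $\mathbb EZ\ge\frac12$ and $\Pr(Z>s)\le4Ne^{-\sqrt s/2}$. Truncation at $r^{1/4}$ changes the mean by $o(\varepsilon)$, and changes some copy with probability at most $4Nre^{-r^{1/8}/2}$. By Hoeffding's inequality, the truncated average deviates from its mean by more than $\varepsilon/8$ with probability at most $2e^{-\varepsilon^2\sqrt r/32}$. This proves the claim.

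We next define deterministic numbers $\nu_v$ and $t_v$, which depend on the input below $v$. At leaves set $\nu_v=1$. At an internal node set $t_v=\sigma_{l-1}^2\nu_{v'}\nu_{v''}$. Form $\hat u^v$ in the same way as $u^v$, but with $t_w\,g^{w'}\circ g^{w''}$ in place of $\delta^w$ for every internal $w$. Finally set $\nu_v^2=\mathbb E\|\hat u^v\|^2$.

Each block of $\hat u^v$ is either deterministic or covered by the claim. By a union bound, except with probability $e^{-N^2/2}$, we have $|\log(\|\hat u^v\|/\nu_v)|\le\varepsilon$ for all nodes and inputs. Multiplying the arguments of a maximum by factors in $[e^{-h},e^h]$ changes its absolute value by a factor in the same range. Induction on the height therefore gives
$$|\log(s_v/t_v)|\le(2^l-2)\varepsilon,\qquad|\log(\|u^v\|/\nu_v)|\le(2^l-1)\varepsilon\le1/N.\tag{8}$$

Let $d_v=t_v\sqrt{r_{l-1}}$. The variance hypothesis gives $\nu_v\ge d_v\ge\nu_{v'}\nu_{v''}$, so every $\nu_v$ is at least one. The inequality $\max(a,b)^2\le a^2+b^2$ then yields
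$$d_v^2\le\nu_v^2\le d_v^2+\nu_{v'}^2+\nu_{v''}^2\le3d_v^2.\tag{9}$$
Together with (8), this implies
$$\|u^v\|\le2s_v\sqrt{r_{l-1}}.\tag{10}$$

Let $v_1,\dots,v_4$ be the grandchildren of the root, from left to right. Unrolling the recursion writes $\log(\nu_{v_1}\nu_{v_2})$ as a constant plus fewer than $n$ terms $\log(\nu_w/d_w)$. Each term lies in $[0,1]$ by (9). Thus there is a set $X\subseteq[M]^n$ with $|X|\ge K/n$ on which this function varies by at most one. The same function describes the right half. By (8),
$$\rho(z):=\frac{\|u^{v_3}\|\,\|u^{v_4}\|}{\|u^{v_1}\|\,\|u^{v_2}\|}\in[e^{-2},e^2]\qquad\text{for }z\in X\times X.\tag{11}$$

**Step 2: angles.** Take two distinct inputs below a node $v$ of height $l$, and mark quantities for the second with a bar. We show that, outside a further event of probability at most $e^{-N^2}$, all such pairs satisfy
$$\sin\angle(u^v,\bar u^v)\ge320^{-l}\ge\gamma:=N^{-9}.\tag{12}$$

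At a leaf the two vectors are orthogonal. At an internal node, suppose the inputs differ below $v'$. Condition on the weights at heights less than $l-1$, and put $\theta=\angle(u^{v'},\bar u^{v'})$ and $r=r_{l-1}$. Write $g=g^{v'}$ and $h=g^{v''}$. The quadruples $(g_\alpha,\bar g_\alpha,h_\alpha,\bar h_\alpha)$ are independent over $\alpha$. Moreover $\bar g_\alpha=g_\alpha\cos\theta+\tilde g_\alpha\sin\theta$, where $\tilde g$ is standard Gaussian and independent of $g,h,\bar h$.

For $\alpha<\beta$, consider the minor
$$g_\alpha h_\alpha\bar g_\beta\bar h_\beta-g_\beta h_\beta\bar g_\alpha\bar h_\alpha.$$
Given everything except $\tilde g_\beta$, it is Gaussian with standard deviation $|g_\alpha h_\alpha\bar h_\beta|\sin\theta$. The three factors here are independent standard Gaussians. A Gaussian of variance one and any mean has absolute value at least $1/2$ with probability greater than $0.61$. So the minor has absolute value at least $(\sin\theta)/16$ with probability at least $0.61^4>1/8$.

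The number of such pairs has mean at least $r(r-1)/16$, and changing one quadruple changes it by at most $r$. By the bounded differences inequality, it is at least $r^2/25$ except with probability $e^{-r/1250}$. Since $\delta^v$ is a block of $u^v$, Lagrange's identity then gives
$$\|u^v\|\,\|\bar u^v\|\sin\angle(u^v,\bar u^v)\ge\frac{s_v\bar s_v\,r\sin\theta}{80}.$$
By (10), the sine at $v$ is at least $(\sin\theta)/320$. A union bound over at most $2NM^{2N}$ choices of node and input pair, followed by induction, proves (12).

**Step 3: one channel and one partition.** Fix lower weights satisfying (11) and (12), a balanced $S$, and a channel $\alpha$. Let $w_j$ be row $\alpha$ of $W^{v_j}$, and put $g_j(z)=g_\alpha^{v_j}(z)$. For $0\le t\le1$ define
$$\Pi^{(t)}=\mathbf 1[e^tg_1g_2>\rho\,g_3g_4].$$
Then $\Pi^{(0)}=\Pi_\alpha$, and $\Pi^{(t)}$ results from replacing $w_1$ by $e^tw_1$. Almost surely, their difference has support
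$$\mathcal T=\{z:1<\rho\,g_3g_4/(g_1g_2)<e^t\}.$$

For fixed $z$, the ratio $g_3g_4/(g_1g_2)$ is a product of two independent Cauchy variables. Its density is bounded below on compact subsets of $(0,\infty)$. By (11), there is an absolute constant $c\in(0,1)$ with
$$\Pr(z\in\mathcal T)\ge ct\qquad\text{for }z\in X\times X.\tag{13}$$

Distinct inputs $z,\bar z$ differ below some $v_j$. By (12), the density of $(g_j(z),g_j(\bar z))$ at $(a,b)$ is at most $(2\pi\gamma)^{-1}e^{-\max(a^2,b^2)/2}$. The logarithms of their absolute values therefore have joint density at most
$$4(2\pi\gamma)^{-1}\max_ss^2e^{-s^2/2}\le1/\gamma.$$
Given the other three rows, the event $z,\bar z\in\mathcal T$ confines these logarithms to a square of side $t$. Hence
$$\Pr(z,\bar z\in\mathcal T)\le t^2/\gamma.\tag{14}$$

Take $t=c\gamma/(4K)$. Call $z\in\mathcal T$ *isolated* if no other point of $\mathcal T$ shares its row or column in the $S$-matricization. By (13) and (14), each $z\in X\times X$ is an isolated point with probability at least $ct-2Kt^2/\gamma=ct/2$. The number $I$ of isolated points satisfies $I\le K$ and
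$$\mathbb EI\ge\frac{K^2}{n^2}\cdot\frac{ct}2=pK,\qquad p=\frac{c^2}{2N^{11}}.$$
So $\Pr(I\ge pK/2)\ge p/2$. The isolated points select a nonsingular submatrix of $[\Pi^{(t)}-\Pi^{(0)}]_S$, and subadditivity of rank gives
$$\Pr\big(\operatorname{rank}_S\Pi^{(0)}\ge pK/4\big)+\Pr\big(\operatorname{rank}_S\Pi^{(t)}\ge pK/4\big)\ge p/2.$$

The vector $w_1$ has dimension $D\le(L+1)K$. The relative entropy of its law with respect to that of $e^tw_1$ is $D(t+(e^{-2t}-1)/2)\le Dt^2$. By Pinsker's inequality, the two probabilities differ by at most $t\sqrt D\le p/10$ for large $N$. Therefore
$$\Pr\big(\operatorname{rank}_S\Pi_\alpha\ge pK/4\big)\ge p/5.$$

**Step 4: all partitions.** Given the lower weights, the $r_{L-2}\ge N^{24}$ channels are independent. The probability that all of them fail for some balanced $S$ is at most $2^N\exp(-pN^{24}/5)\le e^{-N^2}$. For large $N$ we have $p/4\ge N^{-12}$, and the exceptional probabilities sum to less than $e^{-N}$. Proposition 2 completes the proof. ∎

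### B.4 Proof of Theorem 5.2

Put $a=a_1$ and $b=b_1$. By Proposition 2, it suffices to verify the hypotheses of Lemma 4. Changing the variances multiplies $a$ and $b$ by the same positive constant, so we may assume $\sigma_l=1$.

Below the root the circuit is standard, so (7) gives
$$\delta^v=\|\delta^{v'}\|\,\|\delta^{v''}\|\;g^{v'}\circ g^{v''}.$$
For fixed $x$, it follows that $\log|a(x)|$ is a sum of $n-1$ independent terms of the form $\log\|g\circ h\|$, with $g,h$ independent standard Gaussian vectors. The topmost term has dimension one. None of their laws depends on $x$.

These terms have variance bounded independently of their dimension $r$. Indeed, put $Q_j=g_j^2h_j^2$ and $Q=r^{-1}\sum_jQ_j$. Then $r^{-1}\sum_j\log Q_j\le\log Q\le Q$, so
$$\mathbb E(\log Q)^2\le\mathbb E(\log Q_1)^2+\mathbb EQ_1^2.$$
After dividing $a$ and $b$ by a common positive constant, every $\log|a(x)|$ and $\log|b(y)|$ thus has mean zero and variance at most $C_0n$, with $C_0$ absolute.

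For a leaf $i$, put
$$\xi_i(d)=\log\|W^i\mathbf e_d\|-\mathbb E\log\|W^i\mathbf e_d\|.$$
These variables are independent of one another, of the directions of the columns $W^i\mathbf e_d$, and of all higher weights. Up to translation, their density is proportional to $\exp(r_0u-e^{2u}/2)$, so their law is admissible and depends only on $r_0$. Since $a(x)$ is linear in each column $W^i\mathbf e_{x_i}$, and likewise for $b$, the two functions have the form in Lemma 4, with $(a_0,b_0)$ independent of $\xi$ and almost surely nowhere zero.

Independence gives $\mathbb E(\log|a_0(x)|)^2\le C_0n$. By Markov's inequality, except with probability $8C_0/T^2$, at most $K/8$ points satisfy $|\log|a_0(x)||>T\sqrt n$.

If $x_i\ne\bar x_i$, negating the column $W^i\mathbf e_{x_i}$ preserves the law of the weights, negates $a(x)$, and leaves $a(\bar x)$ unchanged. Hence the average over $x$ of the signs of $a_0(x)$ has second moment $1/K$. Except with probability $16/K$, at least $3K/8$ of these signs are positive.

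Thus $a_0$ takes values in $[e^{-T\sqrt n},e^{T\sqrt n}]$ on at least $K/4$ points, except with probability $8C_0/T^2+16/K$. The same holds for $b_0$. Conditioning on $(a_0,b_0)$ and applying Lemma 4 shows that $\Pi_1$ is $(2s_0+16)$-full except with probability $16C_0/T^2+o(1)$. The exponent does not depend on $T$, so we may let $N\to\infty$ and then $T\to\infty$. ∎

### B.5 Proof of Theorem 5.3

Choose weights with $a_\alpha\equiv2$ and $b_\alpha\equiv1$ for all $\alpha$. The grid is finite, so on a neighborhood of these weights every maximum selects its left argument. There,
$$\mathcal A(x,y)=\langle w,\delta^{\rm root}\rangle+\sum_\alpha w'_\alpha a_\alpha(x),$$
where $(w,w')$ are the output weights.

Add one channel to each hidden layer of the standard circuit. Up to height $L-2$, let it carry the constant $1$. At height $L-1$, let it compute $\sum_\alpha w'_\alpha a_\alpha$ on the left and $1$ on the right. This realizes $\mathcal A$ with widths $r_l+1\le2r_l$. ∎
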